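# The true coherence of multipoint sensing matrices from Hermitian and norm-trace function fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Riemann-Roch space of dimension $\ell\ge 2$ over $\mathbb F_Q$, $Q=q^r$, gives a sensing matrix of coherence at least $1/(Q+1)$. On the function fields $\mathrm{Tr}(y)=x^u$, one-point matrices with distinct columns miss this bound by a factor of order at least $\sqrt\ell$. We show that, for $\ell$ up to a small power of $Q$, suitable divisors supported on many totally ramified places remove this loss. We give such divisors explicitly on the Hermitian function field and on norm-trace function fields with $r\ge4$. Random divisors work in a larger range, and on suitable quotients they give $m\times n$ matrices of coherence $\mu$ with $m=O(\mu^{-2}\log n)$. We also prove that approximating the coherence from the divisor, within a small power of $q$, is NP-hard under randomized reductions. So is computing the minimum distance of multipoint Hermitian codes of length $q^3-q$.

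## 1 Introduction

In compressed sensing, a sparse vector $\mathbf x\in\mathbb R^n$ is recovered from $m$ measurements $\Phi\mathbf x$. If $\Phi$ has unit columns, its coherence $\mu$ is the largest absolute inner product of two distinct columns. Recovery is guaranteed up to sparsity of order $1/\mu$, so one wants both $m$ and $\mu$ to be small.

DeVore [10] built sensing matrices from polynomials, and Li, Gao, Ge, and Zhang [15] replaced the polynomials by a Riemann-Roch space $\mathcal L(G)$. Matthews and Peachey [17], extending [16], found a basis of $\mathcal L(G)$ for every divisor $G$ supported on the totally ramified places of a function field defined by a linearized polynomial. Their sensing matrices, however, use only one-point divisors, and the coherence is estimated from $\deg G$. We ask what the other divisors give. Can their true coherence be much smaller? Is there a formula for it, as there is for the dimension?

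The coherence is equivalent to the minimum distance of the associated code. For Hermitian codes this is known for one point [21], for two points [12, 18], and for some dual multipoint codes [2]. For multipoint codes on Kummer extensions, see [13]. Ben-Aroya and Ta-Shma [4] studied the strengths and limits of the degree estimate for divisors of small degree. Xing [20] showed by counting divisor classes that algebraic geometry codes can reach the Gilbert-Varshamov bound, but that argument does not confine the support to the ramified places.

In this paper, we show that a bounded number of support places forces $Q\mu$ to grow at least like $\sqrt\ell$, where $\ell=\ell(G)$, as long as $\mu<1$. We then introduce *staircase divisors* and prove the following.

- Explicit staircase divisors give $Q\mu\le1+o(1)$ on the Hermitian function field when $\ell=o(q^{1/6})$. They give $Q\mu=O(1)$ on the norm-trace function field when $r\geq4$ and $\ell=O(q^{(r-3)/4})$ (Theorem 3.2).
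- Random staircase divisors give $Q\mu\le1+\varepsilon$ for every $r\geq2$, provided that $\ell$ is at most a small multiple of both $u/\log Q$ and $\max\{\sqrt q,q^{r/2-1}\}/\log^2Q$ (Theorem 3.5). For suitable $u$ this gives $m=O(\mu^{-2}\log n)$.
- For fixed characteristic and fixed $r$, the coherence of a staircase divisor on the norm-trace function field cannot be approximated within a small power of $q$ in time polynomial in $q$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 4.2).

The order $\mu^{-2}\log n$ is already attained by random matrices and by the derandomized codes of Porat and Rothschild [19]. We do not improve on it, but we reach it within the spaces of [17]. Cheng [7] proved hardness of the minimum distance for elliptic codes with specially chosen evaluation points and exponentially large alphabets. In our result the evaluation set is prescribed, and the alphabet is smaller than the length.

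Section 2 introduces staircase divisors, Section 3 estimates their coherence, and Section 4 proves the hardness result. Section 5 lists what remains open.

**Notation.** Let $q$ be a power of a prime $p$, let $r\ge2$, and set
$$Q=q^r,\qquad b=q^{r-1},\qquad \lambda=\lceil\log_2Q\rceil,\qquad \kappa=\tfrac1{16}\max\{\sqrt q,\ q^{r/2-1}\}.$$
Note that $\kappa\le\sqrt b/16$. The trace and norm of $\mathbb F_Q/\mathbb F_q$ are $\mathrm{Tr}$ and $\mathrm{Nm}$, and $\mathcal B=\ker\mathrm{Tr}$, so $|\mathcal B|=b$. For $T\subseteq\mathcal B$, put $h_T(y)=\prod_{\beta\in T}(y-\beta)$.

## 2 Staircase divisors and their Riemann-Roch spaces

Let $u>1$ divide $\frac{Q-1}{q-1}$, so that $u<2b$ and $u\neq b$. Let $F_u=\mathbb F_Q(x,y)$ be defined by
$$\mathrm{Tr}(y)=x^u.$$
The largest $u$ gives the norm-trace function field, which is the Hermitian function field when $r=2$. The totally ramified places over $\mathbb F_Q(y)$ are $P_\infty$ and $P_{0\beta}$, $\beta\in\mathcal B$, and
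$$(x)=\sum_{\beta\in\mathcal B}P_{0\beta}-bP_\infty,\qquad (y-\beta)=uP_{0\beta}-uP_\infty .$$
Let $\mathcal P$ be the set of all other rational places. There are $u$ of them above each $\eta\in\mathbb F_Q\setminus\mathcal B$, so $|\mathcal P|=u(Q-b)$. In the norm-trace case this equals $b(Q-1)$.

**Lemma 2.1** ([17], Theorem 2.2)**.** *Let $G=a_\infty P_\infty+\sum_\beta a_\beta P_{0\beta}$ and*
$$n_i=\Big\lfloor\frac{a_\infty-ib}{u}\Big\rfloor+\sum_{\beta\in\mathcal B}\Big\lfloor\frac{a_\beta+i}{u}\Big\rfloor+1 .$$
*Then $\mathcal L(G)$ is the direct sum, over $0\le i<u$, of the spaces*
$$\Big\{x^ig(y)\prod_\beta(y-\beta)^{-\lfloor(a_\beta+i)/u\rfloor}: g\in\mathbb F_Q[y],\ \deg g<n_i\Big\}.$$

Call a pair $(i,s)$ of nonnegative integers a *corner* if $0\le su-ib<\min\{u,b\}$. This forces $s=\lceil ib/u\rceil$. If $b<u$, every $(\lfloor su/b\rfloor,s)$ is a corner. If $u<b$, every $(i,\lceil ib/u\rceil)$ is a corner.

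**Definition 2.2.** *A staircase of length $\ell$ is a sequence of corners $(i_j,s_j)$ with $0=i_0<i_1<\dots<i_{\ell-1}<u$. Given disjoint blocks $T_1,\dots,T_{\ell-1}\subseteq\mathcal B$ with $|T_j|=s_j-s_{j-1}$, the associated staircase divisor is*
$$G=\sum_{j=1}^{\ell-1}(u-i_j)\sum_{\beta\in T_j}P_{0\beta}.$$

Write $H_0=1$ and $H_j=h_{T_1}\cdots h_{T_j}$.

**Lemma 2.3.** *For a staircase divisor $G$, the functions $f_j=x^{i_j}/H_j(y)$, $0\le j<\ell$, form a basis of $\mathcal L(G)$.*

*Proof.* Given $0\le i<u$, let $j$ be the largest index with $i_j\le i$. Then $n_i=s_j-\lceil ib/u\rceil+1$. If $i=i_j$, then $n_i=1$, and the summand in Lemma 2.1 is spanned by $f_j$. If $i>i_j$, then $ib\ge i_jb+b>s_ju$, so $n_i\le0$. □

We next study the values of $h_T$. Character sums were used for products of distinct linear factors in a similar way by Cheng and Wan [8]. Call $\mathcal Y\subseteq\mathbb F_Q\setminus\mathcal B$ *separated* if $r\ge3$, or if $r=2$ and $-\eta^q\notin\mathcal Y$ for all $\eta\in\mathcal Y$. For $r=2$, the involution $\eta\mapsto-\eta^q$ fixes only the elements of $\mathcal B$. Hence every subset of $\mathbb F_Q\setminus\mathcal B$ splits into two separated sets.

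**Lemma 2.4.** *Let $\mathcal Y$ be separated with $|\mathcal Y|\le\kappa$, and let $\chi_\eta$, $\eta\in\mathcal Y$, be characters of $\mathbb F_Q^*$, not all trivial. Then*
$$\Big|\sum_{\beta\in\mathcal B}\prod_{\eta\in\mathcal Y}\chi_\eta(\eta-\beta)\Big|\le b/8 .$$

*Proof.* Discard the trivial characters. Suppose $r\ge3$. The indicator of $\mathcal B$ is an average of additive characters $\psi$, and Weil's bound gives
$$\Big|\sum_{\beta\in\mathbb F_Q}\psi(\beta)\prod_\eta\chi_\eta(\eta-\beta)\Big|\le|\mathcal Y|\sqrt Q\le b/16.$$

Suppose $r=2$, and write $\mathcal B=\theta\mathbb F_q$ with $\theta^q=-\theta$. The elements $\eta/\theta$ have distinct quadratic minimal polynomials over $\mathbb F_q$. So $\xi=(\eta/\theta)_\eta$ generates the étale $\mathbb F_q$-algebra $\mathbb F_Q^{\mathcal Y}$, which has dimension $2|\mathcal Y|$. By Katz's estimate [14], $|\sum_{a\in\mathbb F_q}\chi(\xi-a)|\le(2|\mathcal Y|-1)\sqrt q$ for every nontrivial character $\chi$ of its unit group. This is at most $q/8$. □

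**Lemma 2.5.** *Let $(a_\omega)_{\omega\in\Omega}$ be a family in a finite abelian group $A\neq1$, with $|\sum_\omega\chi(a_\omega)|\le|\Omega|/8$ for all nontrivial $\chi$. Let $E\subseteq\Omega$ and $s\ge6\log_2|A|$ satisfy $|E|+2s\le|\Omega|/4$. If $T$ is a uniformly random $s$-subset of $\Omega\setminus E$, then $\prod_{\omega\in T}a_\omega$ takes each value with probability within $|A|^{-2}$ of $|A|^{-1}$.*

*Proof.* Form $T$ by drawing $s$ pairs without replacement and then keeping a random member of each. Fix $\chi\ne1$. Each pair $(\omega,\omega')$ is drawn from a remaining set $R$ with $|R|\ge3|\Omega|/4$. The sum $S=\sum_{\omega\in R}\chi(a_\omega)$ satisfies $|S|\le3|\Omega|/8\le|R|/2$. Conditionally on the earlier pairs,
$$\mathbb E\Big|\frac{\chi(a_\omega)+\chi(a_{\omega'})}2\Big|^2=\frac12+\frac{|S|^2-|R|}{2|R|(|R|-1)}\le\frac58 .$$
Thus $|\mathbb E\,\chi(\prod_Ta_\omega)|\le(5/8)^{s/2}\le2^{-s/3}\le|A|^{-2}$. Fourier inversion finishes the proof. □

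Say that random blocks are *spread on $\mathcal Y$* if each value of the array $(h_{T_j}(\eta))_{1\le j<\ell,\ \eta\in\mathcal Y}$ has probability at most $2(Q-1)^{-(\ell-1)|\mathcal Y|}$.

**Corollary 2.6.** *Let $\mathcal Y$ be separated, with $|\mathcal Y|\le\kappa$ and $\ell\le\kappa$. Let $T_1,\dots,T_{\ell-1}$ be uniformly random disjoint subsets of $\mathcal B\setminus E$ of prescribed sizes, each at least $6\lambda|\mathcal Y|$. If $|E|+2\sum_j|T_j|\le b/4$, then they are spread on $\mathcal Y$.*

*Proof.* Assume $\mathcal Y\ne\emptyset$. Draw the sets in turn, applying Lemmas 2.4 and 2.5 with $A=(\mathbb F_Q^*)^{\mathcal Y}$ and $a_\beta=(\eta-\beta)_\eta$. The uniform probability is exceeded by a factor of at most $(1+\frac1{Q-1})^{\ell-1}\le2$. □

## 3 Compressed sensing matrices

Following [15], let $\Phi_G$ have rows indexed by $(P,a)\in\mathcal P\times\mathbb F_Q$ and columns indexed by $f\in\mathcal L(G)$. The entry is $|\mathcal P|^{-1/2}$ if $f(P)=a$ and $0$ otherwise. Then
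$$m=Q|\mathcal P|,\qquad n=Q^{\ell(G)},\qquad \mu(G):=\mu(\Phi_G)=\frac{z(G)}{|\mathcal P|},$$
where $z(G)$ is the largest number of places of $\mathcal P$ at which a nonzero $f\in\mathcal L(G)$ vanishes. A staircase divisor has degree less than $ub\le|\mathcal P|$, so its code has dimension $\ell$ and minimum distance $|\mathcal P|-z(G)$.

**Proposition 3.1.** *Let $G$ be as in Lemma 2.1, with $\ell=\ell(G)\ge2$ and $\mu=\mu(G)<1$. Then $\mu\ge\frac1{Q+1}$ and $m\mu^2\ge(\ell-1)Q\mu$. If at most $k$ of the $a_\beta$ are nonzero, then*
$$Q\mu\ge\sqrt{\ell/(k+1)}-2 .$$
*These bounds also hold if $\mathcal P$ is replaced by any nonempty set of affine rational places outside the support of $G$.*

*Proof.* A two-dimensional subspace of $\mathcal L(G)$ has $Q+1$ nonzero elements up to scalars, and every place of $\mathcal P$ is a zero of one of them. This gives the first bound. Any $\ell-1$ zeros can be imposed, so $\mu|\mathcal P|\ge\ell-1$, which is the second.

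For the third, split $\{0,\dots,u-1\}$ into at most $k+1$ intervals on which $\sum_\beta\lfloor(a_\beta+i)/u\rfloor$ is constant. On each interval $n_i$ is nonincreasing, and it takes each value at most twice because $2b>u$. With $t=\max n_i$ we get $\ell\le(k+1)t(t+1)$. Take $g$ in Lemma 2.1 to vanish at the $t-1$ most frequent values of $y$ on $\mathcal P$. This gives $Q\mu\ge t-1$. □

**Theorem 3.2.** *Let $G$ be a staircase divisor of length $\ell\geq2$ on the norm-trace function field, with arbitrary blocks.*

*(a) If $r=2$, $\ell\le q/3$, and the corners are $(3j,3j)$, then*
$$\mu(G)\le\frac{1+54\,\ell^3q^{-1/2}}{Q-1}.$$

*(b) If $r\ge4$, $\ell\le b$, and the corners are $(\lfloor ju/b\rfloor,j)$, then*
$$\mu(G)\le\frac1{Q-1}\Big(\frac q{q-1}+10\,\ell^2q^{(3-r)/2}\Big).$$

*Proof.* Let $f=\sum c_jf_j\neq0$, and let $j_0$ and $j_1$ be the least and greatest indices with $c_j\ne0$. If $j_0=j_1$, then $f$ has no zero in $\mathcal P$. Otherwise its zeros in $\mathcal P$ are those of $\phi(x,y)$, where
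$$\phi(X,Y)=\sum_{j=j_0}^{j_1}c_jX^{i_j-i_{j_0}}\frac{H_{j_1}(Y)}{H_j(Y)} .$$
This polynomial has degree $d=i_{j_1}-i_{j_0}$ in $X$ and degree $e=s_{j_1}-s_{j_0}$ in $Y$.

Fix $\beta\in T_{j_1}$. Then $\phi(X,\beta)=c_{j_1}X^d$, the coefficient of $X^d$ is constant, and $\beta$ is a simple root of $\phi(0,Y)$. By Eisenstein's criterion, $\phi$ is absolutely irreducible. Let $C$ be the smooth projective model of $\phi=0$, and let $g$ be its genus. The point $O=(0,\beta)$ is nonsingular, $X$ is a local parameter there, and $Y-\beta$ vanishes there to order $d$.

(a) Here $\phi$ has total degree $d$, with $3\le d\le3\ell$. Let $C'$ be the conjugate of $C$ over $\mathbb F_q$. Give $C\times C'$ the $\mathbb F_q$-structure of the Weil restriction of $C$. Its Frobenius map is $(R,R')\mapsto(R'^q,R^q)$, and its rational points are the pairs $(R,R^q)$ with $R\in C(\mathbb F_{q^2})$.

Let $\Gamma$ be the divisor on $C\times C'$ defined, in homogeneous plane coordinates, by
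$$XX'-YZ'-ZY'=0 .$$
It is defined over $\mathbb F_q$. The zeros of $f$ in $\mathcal P$ that are nonsingular points of $\phi=0$ give distinct rational points of $\Gamma$. There are fewer than $d^2$ singular points.

We claim that $\Gamma$ is reduced, and is either absolutely irreducible or a union of two conjugate curves. Since $\phi=0$ is not a line, $\Gamma$ contains no fiber $C\times\{R'\}$. So every component of $\Gamma$ meets the fiber over $O'=O^q=(0,-\beta)$. On that fiber the equation becomes $Y=\beta Z$, whose only solution on $C$ is $O$. Hence every component passes through $(O,O')$. The local equation there is
$$XX'-(Y-\beta)-(Y'+\beta)=XX'+(\text{terms of order at least }3).$$
This is an ordinary node whose branches are exchanged by Frobenius, which proves the claim.

The divisor $\Gamma$ is numerically $d$ times the sum of the two fiber classes. By adjunction and $2g-2\le d(d-3)$, its arithmetic genus is
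$$\pi=1+d^2+d(2g-2)\le d^3-2d^2+1 .$$
If $\Gamma$ is absolutely irreducible, then $|\Gamma(\mathbb F_q)|\le q+1+2\pi\sqrt q$ by the Weil bound for singular curves [1]. Otherwise its rational points lie on both components, so there are at most $\Gamma_1\cdot\Gamma_2\le\pi+1$ of them. In either case the number of zeros of $f$ is at most
$$q+1+2\pi\sqrt q+d^2\le q+2d^3\sqrt q\le q+54\,\ell^3\sqrt q.$$
Now divide by $|\mathcal P|=q(Q-1)$.

(b) Here $d\le2\ell$ and $e\le\ell$. Both $g$ and the number of affine singular points are at most $(d-1)(e-1)$. Let $U$ be the set of points of $C(\mathbb F_Q)$ where $X\ne0,\infty$ and $Y\ne\infty$. The number of points of $U$ with $\mathrm{Nm}(X)=\mathrm{Tr}(Y)$ is
$$\frac1{q-1}\sum_\chi\sum_{U}\chi(\mathrm{Nm}\,X)\,\overline\chi(\mathrm{Tr}\,Y),$$
where $\chi$ runs over the characters of $\mathbb F_q^*$ and $\chi(0)=0$. The trivial character contributes at most $(Q+1+2g\sqrt Q)/(q-1)$.

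A nontrivial $\overline\chi$ is a combination of $q-1$ additive characters $\psi$ with coefficients of modulus $q^{-1/2}$. The functions $X$ and $Y$ have degrees $e$ and $d$ on $C$, and $X$ has a simple zero. The Weil bound for mixed sums on curves [6] therefore gives
$$\Big|\sum_U\chi(\mathrm{Nm}\,X)\,\psi(\mathrm{Tr}\,Y)\Big|\le(2g-2+2d+2e)\sqrt Q\le2de\sqrt Q .$$
Including the singular points, $f$ has at most $\frac Q{q-1}+5de\sqrt{qQ}$ zeros. Divide by $|\mathcal P|=b(Q-1)$. □

Irreducibility of $\phi$ alone would not suffice in (a), since an irreducible curve of degree $d$ can meet the Hermitian curve in $d(q+1)$ rational points [3]. Divisors of a similar stepped shape were used in [5] to construct non-special divisors.

**Example 3.3.** Let $q=2$ and $r=33$. On the norm-trace function field, $\mathcal L(13bP_\infty)$ is spanned by the 56 monomials $x^iy^j$ with $i+2j\le13$. Its matrix in [17, Theorem 3.2] has coherence exactly $13/Q$, attained by a polynomial in $x$. Theorem 3.2(b) with $\ell=56$ gives a matrix with the same number of columns, fewer rows, and coherence less than $3/Q$.

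Random blocks allow larger dimensions and smaller $u$. The main difficulty is that places above the same value of $y$ are not independent.

**Lemma 3.4.** *Fix a staircase of length $\ell\le\kappa$, put $D=i_{\ell-1}+1$, and let $\tau\in\mathbb Z^+$. Let $\mathcal P_0$ be the set of places above a nonempty set $\mathcal Y_0\subseteq\mathbb F_Q\setminus\mathcal B$. Suppose the blocks are random and are spread on every subset of $\mathcal Y_0$ of size at most $\tau\ell$. Then, with probability at least $1-\frac1{2Q}$, every nonzero $f\in\mathcal L(G)$ has at most*
$$2\tau D+Q^{2/\tau}\frac{|\mathcal P_0|}{Q-1}$$
*zeros in $\mathcal P_0$.*

*Proof.* Fix coefficients $(c_j)$ with support $J$, and let $f=\sum c_jf_j$. We may assume $\sigma:=|J|\ge2$. A place $P$ above $\eta$ is a zero of $f$ exactly when
$$v_P=(x(P)^{i_j})_{j\in J}\quad\text{is orthogonal to}\quad \xi_\eta=(c_j/H_j(\eta))_{j\in J}.$$
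Call a sequence of places *independent* if, for each $\eta$, the vectors $v_P$ of its members above $\eta$ are linearly independent.

If the values $h_{T_j}(\eta)$ were independent and uniform, the $\xi_\eta$ would be independent and, up to scalars, uniform in $(\mathbb F_Q^*)^J$. Such a vector satisfies $k$ independent homogeneous linear equations with probability at most $(Q-1)^{-k}$. Since the blocks are spread, the expected number of independent sequences of $\tau\sigma$ zeros in $\mathcal P_0$ is at most
$$2\big(|\mathcal P_0|/(Q-1)\big)^{\tau\sigma}. \tag{1}$$

Now take any $w\geq1$ zeros above a single $\eta$. Their $x$-coordinates are distinct nonzero roots of a nonzero polynomial of degree less than $D$, so $w<D$. In the Vandermonde matrix $(x(P)^i)_{0\le i<D}$, any $w$ consecutive rows are independent. The rows are covered by at most $2D/w$ such windows, and one window contains at least $\sigma w/(2D)$ of the exponents $i_j$, $j\in J$. So the vectors $v_P$ of these $w$ zeros have rank at least $\sigma w/(2D)$.

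It follows that an independent sequence of fewer than $\tau\sigma$ zeros can be extended by all but at most $(2D/\sigma)\tau\sigma=2\tau D$ of the zeros. If $f$ violates the stated bound, there are thus at least $(Q^{2/\tau}|\mathcal P_0|/(Q-1))^{\tau\sigma}$ independent sequences of $\tau\sigma$ zeros. By (1) and Markov's inequality, this has probability at most $2Q^{-2\sigma}$.

At most $(\ell Q)^\sigma$ coefficient vectors have support of size $\sigma$. The total probability of failure is at most $2\sum_{\sigma\ge2}(\ell/Q)^\sigma\le4\ell^2/Q^2\le\frac1{2Q}$. □

**Theorem 3.5.** *For every $\varepsilon>0$ there is $c=c(\varepsilon)>0$ with the following property. If*
$$2\le\ell\le c\min\{u/\lambda,\ \kappa/\lambda^2\},$$
*then $F_u$ has a staircase of length $\ell$ for which uniformly random blocks give $\mu(G)\le(1+\varepsilon)/Q$ with probability at least $1-1/Q$.*

*Proof.* Choose $k\in\mathbb Z^+$ with $4^{1/k}\le1+\varepsilon/2$, and put $\tau=k\lambda$ and $s=6\lambda\tau\ell$. Any $\lceil b/u\rceil$ consecutive nonnegative integers include the second coordinate of a corner. So we can choose corners, starting at $(0,0)$, with $s\le s_j-s_{j-1}\le s+b/u$. For small $c$, we have $\tau\ell\le\kappa$ and
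$$s_{\ell-1}\le\ell s+\ell b/u\le(6kc^2+c)b\le b/8 .$$
Since $i_{\ell-1}\le s_{\ell-1}u/b<u$, these corners form a staircase. Moreover $D\le\ell(su/b+1)$, so $\tau D/u\le6k^2c^2+kc$.

Split $\mathbb F_Q\setminus\mathcal B$ into two separated sets. By Corollary 2.6, Lemma 3.4 applies to each. With probability at least $1-1/Q$,
$$z(G)\le4\tau D+4^{1/k}\frac{|\mathcal P|}{Q-1}.$$
As $|\mathcal P|\ge uQ/2$, this gives
$$Q\mu(G)\le8(6k^2c^2+kc)+\Big(1+\frac\varepsilon2\Big)\frac Q{Q-1}.$$
The hypothesis forces $Q\ge2/c$, so the right side is at most $1+\varepsilon$ when $c$ is small. □

**Corollary 3.6.** *Let $c=c(1)$. If $2\lambda/c\le u\le\kappa/\lambda$, then some staircase divisor on $F_u$ gives a sensing matrix with $\mu\le2/Q$, $\log n\asymp u$, and $m=O(\mu^{-2}\log n)$. The implied constants are absolute.*

*Proof.* Take $\ell=\lfloor cu/\lambda\rfloor$. Then $cu/4\le\log_2n\le cu$ and $m\le uQ^2\le4u/\mu^2$. □

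Thus $m\mu^2=O(\ell\log Q)$. By Proposition 3.1, $m\mu^2$ is always at least of order $\ell$, and it is at least of order $\ell^{3/2}$ for divisors of bounded support.

**Example 3.7.** Let $q=2$, $r=3a$, and $u=2^a-1$, with $a$ large. Corollary 3.6 gives $\mu\le2/Q$ and $\log n\asymp Q^{1/3}$ with at most $Q^{7/3}$ rows. DeVore's matrices satisfy $m\mu^2=(\ell-1)^2$, so they need at least on the order of $Q^{8/3}/\log^2Q$ rows to meet the same requirements.

## 4 Computing the coherence

To encode a hard problem in a divisor, we must prescribe many values of $h_T$ efficiently. Linearized polynomials reduce this to prescribing $p$ values at a time.

**Lemma 4.1.** *Let $V\subseteq\mathcal B$ be an $\mathbb F_p$-subspace of size $K$, with $p\le K\le\kappa$, and let $\mathcal Y=\eta_0+V$ be separated. Let $E\subseteq\mathcal B$ satisfy $|E|+12\lambda K^2\le b/(2K)$. Given $\varphi:\mathcal Y\to\mathbb F_Q^*$, one can find in time $Q^{O(p)}$ a set $T\subseteq\mathcal B\setminus E$ with*
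$$h_T|_{\mathcal Y}=\varphi\qquad\text{and}\qquad|T|=t:=6\lambda K\frac{K-1}{p-1}.$$

*Proof.* Let $W$ run over the $\frac{K-1}{p-1}$ hyperplanes of $V$. As functions on $V$,
$$\frac Kp\,\mathbb 1_{\{0\}}=\sum_W\mathbb 1_W-\frac{K/p-1}{p-1}.$$
The integer $K/p$ is invertible modulo $Q-1$. Taking discrete logarithms and using translates of this identity, we can therefore write $\varphi=\prod_W\varphi_W$, with $\varphi_W$ constant on the cosets of $W$.

Fix $W$ and let $\Omega=\mathcal B/W$. The polynomial $h_W$ is linearized with kernel $W$. So for $\omega=\beta+W$, the polynomial $h_\omega(y)=h_W(y-\beta)$ defines an element $a_\omega$ of $A=(\mathbb F_Q^*)^{\mathcal Y/W}$. Its coordinate at a coset is the product of $\eta-\beta$ over that coset. By Lemma 2.4, this family satisfies the character hypothesis of Lemma 2.5.

Treat the hyperplanes in turn, excluding the cosets that meet $E$ or a set already chosen. There are at most $|E|+t$ such cosets, and $|E|+t+12p\lambda\le|\Omega|/4$. By Lemma 2.5, some $6p\lambda$ of the remaining cosets have product $\varphi_W$. Since $|A|<Q^p$, dynamic programming over the partial product and the number of cosets used finds them. Let $T$ be the union of all the chosen cosets. □

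**Theorem 4.2.** *Fix $p$ and $r\ge2$. There is $\gamma>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm running in time polynomial in $q$ approximates $\mu(G)$ within a factor $q^\gamma$ for all staircase divisors $G$ on the norm-trace function field over $\mathbb F_{q^r}$. In particular, no such algorithm computes the minimum distance of the associated codes.*

*Proof.* Given an $[N,\ell]$ code over $\mathbb F_p$ and $d\geq1$, it is NP-hard to distinguish minimum distance at most $d$ (YES) from minimum distance greater than $2d$ (NO) [9]; see also [11]. We may assume that $N$ is large, $\ell\ge2$, $2d<N$, and no coordinate is identically zero. Extending scalars does not change the minimum distance.

Let $q_0$ be the least power of $p$ with $M:=\frac{q_0^r-1}{q_0-1}\ge32N$. Put $q=q_0^{40r+1}$, and let $K$ be the least power of $p$ with $K\geq N^8$. Then $M=O(N)$, $N^{40}\le q\le N^{O(1)}$, and $\lambda=O(\log N)$. Since $q\equiv q_0\pmod M$, the integer $M$ divides $u=\frac{Q-1}{q-1}$.

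*Step 1: enlarging the gap.* After a random change of basis over $\mathbb F_Q$, the generator matrix has no zero entry with probability $1-o(1)$. Let $e=O(N\log N)$ be the largest integer with $(1-d/N)^e\ge N^{-4}$. Then $(1-d/N)^e<2N^{-4}$.

Form an $\ell\times K$ matrix $B$ with independent columns. Each column is a linear combination, with uniform coefficients in $\mathbb F_Q$, of $e$ columns of the generator matrix chosen uniformly and independently. With probability $1-o(1)$, $B$ has no zero entry. Let $z(B)$ be the largest number of its columns that are orthogonal to one nonzero vector.

A vector whose codeword has weight $w$ is orthogonal to a given column with probability $\rho+(1-\rho)/Q$, where $\rho=(1-w/N)^e$.

- In the YES case, some vector has $\rho\ge N^{-4}$. By Chebyshev's inequality, $z(B)\ge N^4/2$ with probability $1-o(1)$.
- In the NO case, $\rho\le4N^{-8}$ for every nonzero vector, so the expected number of orthogonal columns is at most $5p$. This number reaches $2\ell\lambda$ with probability at most $(5p)^{2\ell\lambda}/(2\ell\lambda)!\le Q^{-2\ell}$. Hence $z(B)\le2\ell\lambda$ with probability $1-o(1)$.

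*Step 2: building a divisor on $F_M$.* Use the staircase $(j,\lceil jb/M\rceil)$, $0\le j<\ell$. Each block has size at least $b/M-1$, and the total size is at most $b/32$. Choose an $\mathbb F_p$-subspace $V\subseteq\mathcal B$ of size $K$ and $\eta_0$ with $\mathrm{Tr}(\eta_0)\notin V$. Then $\mathcal Y=\eta_0+V$ is separated, because $-\eta^q=\eta-\mathrm{Tr}(\eta)$ when $r=2$. Index the rows of $B$ by $0\le j<\ell$ and its columns by $\mathcal Y$.

Let $\zeta$ generate $\mathbb F_Q^*$. For each $1\le j<\ell$, $\eta\in\mathcal Y$, and $0\le i<\lambda$, use Lemma 4.1 to find two sets of size $t$. The polynomial of the first equals $1$ on $\mathcal Y$. That of the second equals $\zeta^{2^i}$ at $\eta$ and $1$ on the rest of $\mathcal Y$. These sets can all be taken disjoint, since their union $E$ has size $O(N^{25}\log^2N)$, while $b/K$ has order at least $N^{32}$.

Next draw uniformly random disjoint sets $T_j'\subseteq\mathcal B\setminus E$ of sizes $s_j-s_{j-1}-K\lambda t$. Complete $T'_j$ to a block $T_j$ by adding one set from each of the $K\lambda$ pairs with index $j$. Using binary expansions of discrete logarithms, make these choices so that
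$$h_{T_j}(\eta)=B_{j-1,\eta}/B_{j,\eta}\qquad(\eta\in\mathcal Y).$$
Let $G_0$ be the resulting staircase divisor.

*Step 3: counting zeros.* The trace is constant on $\mathcal Y$, so the places above $\mathcal Y$ form $M$ layers, one for each value of $x$. On each layer, $f_j=x^jB_{j,\eta}/B_{0,\eta}$. The evaluation matrix of a layer is thus $B$ with its rows and columns rescaled. If $r=2$, then $H_j(-\eta^q)=(-1)^{s_j}H_j(\eta)^q$. The places above $\{-\eta^q:\eta\in\mathcal Y\}$ then form $M$ more layers, each a rescaled conjugate of $B$.

Split the remaining values of $y$ into two separated sets, and let $\mathcal Y'$ be a subset of one of them with $|\mathcal Y'|\le\lambda\ell$. The set $\mathcal Y\cup\mathcal Y'$ is separated and has size $O(N^8)\le\kappa$, so the $T_j'$ are spread on it by Corollary 2.6. For fixed $B$, the added sets depend only on the values $h_{T'_j}|_{\mathcal Y}$. Summing over those values shows that the $T_j$ are spread on $\mathcal Y'$.

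Apply Lemma 3.4 with $\tau=\lambda$ and $D=\ell$. With probability at least $1-1/Q$,
$$z(B)\le z(G_0)\le2M\,z(B)+4\lambda\ell+4M .$$
So, with probability $1-o(1)$, we have $z(G_0)\ge N^4/2$ in the YES case and $z(G_0)=O(N^2\log N)$ in the NO case.

*Step 4: passing to the norm-trace function field.* The pairs $(ju/M,s_j)$ are corners for $F_u$. Indeed, since $M\le q$,
$$0\le\frac uM(s_jM-jb)\le u\Big(1-\frac1q\Big)<b<u .$$
Let $G$ be the staircase divisor on $F_u$ with these corners and the same blocks. By Lemma 2.3, $\mathcal L(G)$ is the pullback of $\mathcal L(G_0)$ under $(x,y)\mapsto(x^{u/M},y)$. This map is $(u/M)$-to-one from one evaluation set onto the other, so $\mu(G)=\mu(G_0)$.

The construction takes time polynomial in $N$, and the bounds for the two cases differ by a factor greater than $N$. Choose $\gamma$ so that $q^{2\gamma}\le N$. □

## 5 Conclusion

The divisors of [17] share one dimension formula, but their coherence varies widely. In the ranges above it can be asymptotically as small as the alphabet allows, and in general it is hard to approximate. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the minimum distance formulas for one-point and two-point Hermitian codes therefore have no efficiently computable extension to all divisors supported on a line.

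Two questions remain open. We do not know closed-form blocks that achieve Corollary 3.6. We also do not know whether Theorem 3.5 holds on the Hermitian function field for $\ell$ up to order $q/\log q$. Our proof stops near $\sqrt q$ because of Lemma 2.4.
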